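# The Iteration Complexity of Blind Demixing from a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many iterations are needed to separate $n$ blindly convolved sources of dimension $K$ from $m$ noiseless Fourier–Gaussian measurements, with no initial estimate. An iteration may apply each Gaussian coding matrix and its adjoint once, and may do any other computation. The local rate of normalized Wirtinger flow does not depend on the source condition number $\kappa$. We show that, at nearly linear sample size, no method extends this independence to the initial stage.

Let $m$ be a power of two, and let $\alpha=m/K$ lie between a fixed power of $\ell=n\log(m\kappa/\epsilon)$ and a small power of $K$. For known, geometrically spaced strengths and worst-case spectrally flat filters, the optimal number of iterations to recover every source to relative error $\epsilon$ has order

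$$\min\Big\{n,\;1+\frac{\log\kappa}{\log\alpha}\Big\}\frac{\log K}{\log\alpha}+\frac{\log(\kappa/\epsilon)}{\log\alpha}.$$

With enough sources, the costs of conditioning and dimension therefore multiply. When $\log\ell\ll\log\alpha\ll\log K$, we also find the leading constant for every profile of strengths. It is given by a renewal equation.

## 1 Introduction

Joint blind deconvolution and demixing (BDD) asks for $n$ pairs $h_i^\star,x_i^\star\in\mathbb C^K$, given

$$y_j=\sum_{i=1}^n b_j^{\mathsf H}h_i^\star x_i^{\star\mathsf H}a_{ij},\qquad 1\le j\le m. \tag{1}$$

The $a_{ij}\sim\mathcal{CN}(0,I_K)$ are independent, and $B=[b_1,\dots,b_m]^{\mathsf H}$ consists of the first $K$ columns of the unitary $m$-point Fourier matrix. The model describes users who transmit at the same time through unknown channels (Ling & Strohmer, 2017). We normalize

$$\|h_i^\star\|=\|x_i^\star\|=\sigma_i,\qquad 1=\sigma_1\ge\dots\ge\sigma_n=1/\kappa,$$

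so source $i$ arrives with power $\sigma_i^4$. The filters are $\mu$-incoherent if $|b_j^{\mathsf H}h_i^\star|\le\mu\sigma_i/\sqrt m$ for all $i,j$.

### 1.1 Related Works

Anonymous (2027) describes two stages of randomly initialized Wirtinger flow for one source: a search of $O(\eta^{-1}\log m)$ steps at step size $\eta$, followed by linear convergence. For BDD, that paper gives a local rate independent of $\kappa$ and leaves the global guarantee open. The population dynamics decouple across sources, which suggests that all sources could be searched for at once. We ask how far this is possible with finitely many samples.

Ling & Strohmer (2019) observed slower convergence for large $\kappa$ and suggested that strong sources pollute the gradients of weak ones. Dong, Shi & Ding (2018) give a search time $O(n\log K)$ when $m\gtrsim\mu^2n^2\kappa^4K\log^{12}m$. A product of logarithms of the condition number and the dimension appears in an upper bound of Xu et al. (2023) for matrix sensing. Chandrasekher, Lou & Pananjady (2022) analyze resampled alternating minimization for one rank-one matrix. All of these results concern particular algorithms. We know of no earlier iteration lower bound for BDD that covers all first-order methods.

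Celentano, Montanari & Wu (2020) and Montanari & Wu (2022) bound the error of general first-order methods after a fixed number of iterations. Braverman et al. (2020) and Dereziński, Epperly & Meyer (2026) prove matrix–vector lower bounds for linear systems. Like Braverman et al., we use the fact that the unexplored part of a random matrix keeps its distributional form.

The closest technique is that of Simchowitz, El Alaoui & Recht (2018), who show that $r$ leading eigenvectors in dimension $d$ require $\Omega(r\log d)$ products. We borrow their idea of bounding the overlap recursively through truncated likelihood ratios. At a constant eigengap, a block method performs their $r\log d$ products in $O(\log d)$ rounds. Here every source has its own products in every round, and the number of rounds still grows with the number of sources.

### 1.2 Main Contributions

- We prove a lower bound for all adaptive, randomized matrix–vector methods, with exact data and exact answers (Theorem 1).
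- We match it, in the ranges stated in Corollary 3, by an alternating, resampled form of normalized Wirtinger flow (Theorem 2).
- We identify the worst-case slowdown caused by unequal strengths as the renewal function of the uniform distribution.

## 2 Matrix–Vector Methods for Blind Demixing

Let $A_i\in\mathbb C^{m\times K}$ have rows $a_{ij}^{\mathsf H}$. Write $X_i^\star=h_i^\star x_i^{\star\mathsf H}$ and $\theta_i=\|X_i^\star\|_F=\sigma_i^2$.

**Definition 1.** A *method* is given $y$, $B$ and the strengths $\sigma_i$. Each *round* has two parts.

1. The method chooses *right queries* $v_1,\dots,v_n$ and receives $A_1v_1,\dots,A_nv_n$.
2. It then chooses *left queries* $u_1,\dots,u_n$ and receives $A_1^{\mathsf H}u_1,\dots,A_n^{\mathsf H}u_n$.

Its choices are arbitrary measurable functions of what it has seen and of a random seed. It *succeeds* if its output satisfies $\|\hat h_i\hat x_i^{\mathsf H}-X_i^\star\|_F\le\epsilon\theta_i$ for every $i$.

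One gradient of the least-squares loss costs one round. The products $A_ix_i$ give the residual and the $h$-gradients, and each $x$-gradient is one product with $A_i^{\mathsf H}$. The definition thus covers Wirtinger flow with any step sizes, normalization, momentum or regularizer. It also covers spectral initialization, provided its power or Lanczos iterations are counted.

## 3 Main Result: A Two-Stage Lower Bound

Throughout, $0<\epsilon<1/2$ and $m\ge K\ge K_0$, where $K_0$ is a large numerical constant. Put

$$\alpha=m/K,\qquad \ell=n\log(m\kappa/\epsilon).$$

For a base $a>1$, define the *levels* $\lambda_i=\log(\sigma_i^{-4})/\log a$. Define $\tau_1,\dots,\tau_n$ by the triangular system

$$\sum_{j\le k}\tau_j\,(1-\lambda_k+\lambda_j)_+=1,\qquad 1\le k\le n, \tag{2}$$

and set

$$\Psi(a)=\sum_{j=1}^n\tau_j,\qquad 
\mathcal T(a,b)=\Psi(a)\Big(\frac{\log K}{2\log a}+b\Big)+\frac{\log(\kappa^4/\epsilon^2)}{\log a}. \tag{3}$$

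**Theorem 1 (Lower bound).** *Let $\alpha_+=\alpha\ell^{10}$ and suppose $\alpha_+^6\le K$. For every profile of strengths there is a distribution on 2-incoherent sources with those strengths, independent of the $A_i$, with the following property. Every method that uses fewer than $\mathcal T(\alpha_+,-5)$ rounds succeeds with probability at most $m^{-8}$.*

*Proof.* See Appendices A–E. □

To interpret $\Psi$, let $U(\Lambda)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $\Lambda$. It is classical that $U(\Lambda)=e^\Lambda$ for $\Lambda\le1$, and Wald's identity gives $2\Lambda\le U(\Lambda)\le2\Lambda+2$. Call the strengths *geometric* if $n\ge2$ and $\sigma_i=\kappa^{-(i-1)/(n-1)}$. With $\Lambda=\lambda_n$, Lemma 4 shows the following.

- Every profile satisfies $1\le\Psi\le\min\{n,U(\Lambda)\}$.
- Geometric strengths satisfy $\Psi\ge\frac13\min\{n,1+\Lambda\}$.
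- For geometric strengths, $\Psi/U(\Lambda)\to1$ as $\Lambda/(n-1)\to0$.

## 4 Why the Searches Cannot Run in Parallel

This section is heuristic. The proofs do not rely on it.

### 4.1 Stage I: Waiting for the Stronger Sources

Suppose $j$ is the strongest source not yet found, so the residual has power about $\sigma_j^4$. Consider a gradient step for a source $k\ge j$ whose iterate has overlap $o$ with the truth. The step contains a signal of squared norm $\sigma_k^4o^2$ and sampling noise of squared norm about $\sigma_j^4/\alpha$. Each half-round therefore multiplies $o^2$ by

$$\alpha\sigma_k^4/\sigma_j^4=\alpha^{1-\lambda_k+\lambda_j}.$$

If this factor is below one, $o^2$ stays near its initial value $1/K$, and the time spent on source $k$ is wasted. If each $j$ remains the strongest missing source for $\tau_j\log K/(2\log\alpha)$ rounds, then (2) says that source $k$ gains exactly the required factor $K$.

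A general method has more information than this calculation allows. The moduli $|y_j|$ reveal something about the filters, exact answers impose exact constraints, and queries to one source leak information about the others. Appendices B, C and E handle these three issues in turn.

### 4.2 Stage II: Limited Contraction

After a source is found, one round can shrink its squared error by a factor of order at most $\alpha$. Cancelling the strong sources down to the level of the weakest, and then refining that one, gives the second term of (3).

## 5 A Matching Form of Wirtinger Flow

Algorithm 1 combines normalized gradient steps with successive interference cancellation (Verdú, 1998) and resampling (Jain, Netrapalli & Sanghavi, 2013). Given $a>1$ and $L\ge0$, define deadlines and a level function by

$$T_k=\lambda_k+\frac L2\sum_{j\le k}\tau_j,\qquad \lambda(t)=\min_k\{\lambda_k+(t-T_k)_+\}. \tag{4}$$

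**Algorithm 1.** Take $a=\alpha_-:=\alpha/(\mu^4\ell^{10})$, $L=4+\log K/\log a$ and $T=\lceil T_n+\log(\epsilon^{-2})/\log a\rceil$. Let $J$ be the least power of two with $J\ge2T$, and let $\Omega_r=\{j:j\equiv r \bmod J\}$.

Source $i$ is idle, with $h_i=x_i=0$, until the first round $t$ with $\lambda(t-1)>\lambda_i-1$. At the start of that round, draw $x_i$ uniformly from the unit sphere. Let $e_j=y_j-\sum_i b_j^{\mathsf H}h_ix_i^{\mathsf H}a_{ij}$ denote the current residual. In round $t=1,\dots,T$, perform each step simultaneously for all non-idle sources.

1. Rescale the pair so that $\|x_i\|=1$, keeping $h_ix_i^{\mathsf H}$ fixed. If $t\le T_i+1$, reset $h_i=0$.
2. Set $h_i\leftarrow h_i+J\sum_{j\in\Omega_{2t-1}}e_j\,b_j\,a_{ij}^{\mathsf H}x_i$.
3. If $t\le T_i$, reset $x_i=0$.
4. Set $x_i\leftarrow x_i+J\|h_i\|^{-2}\sum_{j\in\Omega_{2t}}\bar e_j\,a_{ij}\,b_j^{\mathsf H}h_i$.

Steps 2 and 4 share the product $A_ix_i$, so each pass is one round.

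**Theorem 2 (Upper bound).** *Let $m$ be a power of two and let $\alpha_-\ge2$. For any fixed $\mu$-incoherent sources, Algorithm 1 uses at most $\mathcal T(\alpha_-,3)$ rounds and succeeds with probability at least $1-1/\ell$.*

Let $T^\star$ be the least number of rounds in which some method succeeds with probability at least $1/2$ for every choice of 2-incoherent sources with the given strengths.

**Corollary 3 (Optimal number of rounds).** *Let $m$ be a power of two. If $\ell^{30}\le\alpha\le K^{1/30}$, then $T^\star\asymp\mathcal T(\alpha,0)$, with numerical constants. If $\log\ell=o(\log\alpha)$ and $\log\alpha=o(\log K)$, then*

$$T^\star=(1+o(1))\,\frac{\tfrac12\Psi(\alpha)\log K+\log(\kappa^4/\epsilon^2)}{\log\alpha}. \tag{5}$$

Both statements are proved in Appendix F.

## 6 Examples

Take $\epsilon=1/3$ and $\Lambda=4\log\kappa/\log\alpha$. The first three examples assume the regime of (5), in which one source needs $(1+o(1))\log K/(2\log\alpha)$ rounds.

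**Two sources.** Here $\Psi=1+\min\{1,\Lambda\}$. Once $m\le\kappa^4K$, two sources take asymptotically twice as long as one.

**The sample size $m=\kappa^4K$.** For geometric strengths and $n\to\infty$, we get $\Psi\to U(1)=e$. The optimal search is $e$ times as long as for one source, and no profile is worse.

**A wide range of strengths.** For geometric strengths with $\Lambda\to\infty$ and $n/\Lambda\to\infty$,

$$T^\star=(4+o(1))\,\frac{\log\kappa\,\log K}{\log^2(m/K)}.$$

**Nearly linear sample size.** Take geometric strengths with $\kappa=K$ and $n=\lceil\log K\rceil$, and any $K\le m\le K\log^{O(1)}K$. Theorem 1 requires $\Omega\big((\log K/\log\log K)^2\big)$ rounds. Hence no method has a global guarantee of the additive form $O(\log m+\log(\kappa/\epsilon))$ at these sample sizes.

## 7 Conclusion and Limitations

A local rate independent of $\kappa$ does not lead to a search time independent of $\kappa$. A weak source has to wait for the stronger ones, and (2) measures how much of the search can be shared.

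The bounds count rounds rather than arithmetic operations. An exact least-squares solve involving $A_i$ is not a single round. The lower bound is for worst-case flat filters, and we do not claim it for uniformly random ones. The upper bound uses known strengths and resampling, so it does not settle the behavior of unmodified Wirtinger flow. The powers of $\ell$ are not optimized, and the two bounds do not match at constant $m/K$.

## References

Anonymous. Wirtinger flow for blind deconvolution from random initialization. Submitted to ICLR, 2027.

R. Beinert and G. Plonka. Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. *J. Fourier Anal. Appl.*, 2015.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

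K. A. Chandrasekher, M. Lou, and A. Pananjady. Alternating minimization for generalized rank one matrix sensing: Sharp predictions from a random initialization. arXiv:2207.09660, 2022.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

J. Dong, Y. Shi, and Z. Ding. Blind over-the-air computation and data fusion via provable Wirtinger flow. arXiv:1811.04644, 2018.

P. Jain, P. Netrapalli, and S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.

S. Ling and T. Strohmer. Blind deconvolution meets blind demixing: Algorithms and performance bounds. *IEEE Trans. Inf. Theory*, 2017.

S. Ling and T. Strohmer. Regularized gradient descent: A non-convex recipe for fast joint blind deconvolution and demixing. *Inf. Inference*, 2019.

A. Montanari and Y. Wu. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101, 2022.

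M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

S. Verdú. *Multiuser Detection*. Cambridge University Press, 1998.

X. Xu, Y. Shen, Y. Chi, and C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. arXiv:2302.01186, 2023.

## A The Renewal Constant and the Schedule

In all appendices, $c$ and $C$ are positive numerical constants. Since $\ell\ge\log K_0$, we may assume that $\ell$ exceeds any given constant. We begin with the deterministic facts about (2) and (4).

**Lemma 4.** *Let $\Lambda=\lambda_n$.*

*(a) We have $\tau_1=1$ and $0\le\tau_j\le1$. The $\tau_j$ whose levels lie in a closed interval of length $1/2$ sum to at most 2.*

*(b) If $\log a=r\log a'$ with $r\ge1$, then $\Psi(a)\le\Psi(a')\le(1+6(r-1))\Psi(a)$.*

*(c) We have $\Psi\le U(\Lambda)$. For geometric strengths, $\Psi\ge(1-\frac{4\Lambda}{n-1})U(\Lambda)$ and $\Psi\ge\frac13\min\{n,1+\Lambda\}$.*

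*Proof.* Write (2) as $M\tau=\mathbf 1$, where $M$ is lower triangular with unit diagonal.

(a) The entry $M_{kj}$ is nonincreasing in $k\ge j$. By induction,

$$0\le\sum_{j<k}M_{kj}\tau_j\le\sum_{j<k}M_{k-1,j}\tau_j=1,$$

so $\tau_k\in[0,1]$. For the last claim, use the row of the largest index whose level is in the interval.

(b) Let $M'\tau'=\mathbf 1$ be the system for $a'$, whose levels are $r\lambda_j$. The solution of $M^{\mathsf T}\tau^*=\mathbf 1$ is nonnegative, by (a) applied to the reflected levels. Its sum is $\tau^{*\mathsf T}M\tau=\Psi(a)$. Hence

$$\Psi(a')-\Psi(a)=\tau^{*\mathsf T}(M-M')\tau'.$$

The entries of $M-M'$ lie in $[0,1-1/r]$ and vanish unless $0\le r\lambda_k-r\lambda_j\le r$. By (a), each entry of $(M-M')\tau'$ lies between $0$ and $2\lceil2r\rceil(1-1/r)\le6(r-1)$.

(c) Let $F(s)=(1-s)_+\mathbf 1_{s\ge0}$. Decomposing according to the last partial sum of uniform variables that lies in $[0,s]$ gives $\int_{[0,s]}F(s-u)\,dU(u)=1$. Here $dU$ includes a unit atom at zero. With $H(s)=\sum_j\tau_jF(s-\lambda_j)$, it follows that

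$$\Psi=\int_{[0,\Lambda]}H(\Lambda-u)\,dU(u).$$

If $k$ is the last index with $\lambda_k\le s$, then (2) and (a) give $1-4(s-\lambda_k)\le H(s)\le1$. This proves the first two bounds.

For geometric strengths with $\Lambda>0$, the column sums of $M$ are at most $1+n/\Lambda$. Summing (2) over $k$ gives $\Psi\ge n\Lambda/(n+\Lambda)\ge\frac12\min\{n,\Lambda\}$. Combine this with $\Psi\ge1$. □

The next lemma adds up the gain available to source $k$ before its deadline. Define

$$\phi_k(t)=\big(1-(\lambda_k-\lambda(t))_+\big)_+.$$

**Lemma 5.** *The function $\lambda$ starts at $0$, equals $\lambda_k$ on $[T_k-L\tau_k/2,\,T_k]$, and has slope one outside these intervals. Moreover,*

$$\sum_{t=1}^{\lceil T_k\rceil}\phi_k(t)\le\frac{L+5}2,\qquad \sum_{t=0}^{\lfloor T_k\rfloor-1}\phi_k(t)\ge\frac L2-2. \tag{6}$$

*Proof.* The $k$th term of the minimum in (4) is $\max\{\lambda_k,\,t-\frac L2\sum_{j\le k}\tau_j\}$. Its first entry is nondecreasing in $k$ and its second is nonincreasing. So this term attains the minimum from the start of the $k$th interval to the start of the next, which gives the description of $\lambda$.

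By (2), the flat pieces contribute exactly $L/2$ to $\int_0^{T_k}\phi_k$. The rising pieces contribute at most $1/2$. Since $\phi_k$ is nondecreasing with values in $[0,1]$, comparing the sums with this integral proves (6). □

## B Filters with a Common Fourier Modulus

In Appendices B–E we assume the hypotheses of Theorem 1, so $\ell^{60}\le K\le m\le K^{7/6}$. We take

$$a=\alpha_+,\qquad L=\frac{\log K}{\log a}-6\ge0,\qquad T=\lceil\mathcal T(a,-5)\rceil.$$

We may assume $T\ge1$, and $\Psi\le n$ gives $T\le\ell$. A random variable $X$ is *subgaussian* if $\mathbb E e^{c|X|^2}\le2$ for a numerical $c$.

The hard filters come from reflecting zeros across the unit circle. This is the classical ambiguity of one-dimensional phase retrieval (see Beinert & Plonka, 2015).

**Lemma 6.** *There is a random 2-incoherent unit vector $h$ such that $\overline{Bh}=Dg$. Here $D$ is a deterministic positive diagonal matrix and $|g_j|=1$ for all $j$. For every fixed unit vector $f$, the variable $f^{\mathsf H}g/(\sqrt\alpha\log^2m)$ is subgaussian.*

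*Proof.* Put $d=K-1$, $\vartheta=(\log m)/d$ and $\omega=e^{2\pi\mathrm i/d}$. For independent uniform signs $s_l$, let

$$p(z)=\prod_{l=1}^d\big(e^{s_l\vartheta}z-e^{-s_l\vartheta}\omega^l\big).$$

On $|z|=1$, the $l$th factor has squared modulus $4\sinh^2\vartheta+|z-\omega^l|^2$ for either sign. Taking all signs positive shows that $|p(z)|=|mz^d-1/m|$.

Let $h$ be the normalized coefficient vector of $p$. Then $(Bh)_j$ is a deterministic positive multiple of $p(z_j)$, where the $z_j$ are the $m$th roots of unity. So $h$ is 2-incoherent, and $g_j=\overline{p(z_j)}/|p(z_j)|$. Since $\mathbb Ep(z)=\cosh^d(\vartheta)(z^d-1)$ and $\cosh^d\vartheta\le2$, we have $|\mathbb Eg_j|\le5/m$.

Flipping $s_l$ changes $g_j$ by at most

$$N_{jl}=\min\{2,\;4\sinh\vartheta/|z_j-\omega^l|\}.$$

Both sets of points are equally spaced, so

$$\sum_lN_{jl}\le C(1+d\vartheta\log d)\le C\log^2m,\qquad \sum_jN_{jl}\le C(1+m\vartheta\log m)\le C\alpha\log^2m.$$

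Schur's test gives $\|N\|^2\le C\alpha\log^4m$. The squared bounded differences of $f^{\mathsf H}g$ sum to at most $\|N\|^2$. Apply McDiarmid's inequality to its real and imaginary parts. □

The hard distribution is $h_i^\star=\sigma_ih_i$ and $x_i^\star=\sigma_ix_i$. The $h_i$ follow Lemma 6, the $x_i$ are uniform unit vectors, and all are independent. With $G_i=\operatorname{diag}(g_i)$, the data are equivalent to

$$D^{-1}\bar y=\sum_i\theta_iG_iA_ix_i. \tag{7}$$

## C Stage II and Smoothing of the Data

We use the following standard fact. Suppose a standard Gaussian matrix $A$ is queried adaptively, with right queries spanning $\mathcal V$ and left queries spanning $\mathcal U$. Given the answers, the block $P_{\mathcal U}^\perp AP_{\mathcal V}^\perp$ is standard Gaussian on these subspaces, and the rest of $A$ is known. Indeed, each query, once orthogonalized against earlier ones, reveals one row or column of the block. Redundant queries reveal nothing and can be skipped.

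Let $\mathcal W_{i,t}\subset\mathbb C^K$ be spanned by the right queries to $A_i$ and the answers to its left queries in rounds $1,\dots,t$. Put

$$d_{i,t}=\operatorname{dist}(x_i,\mathcal W_{i,t})^2.$$

With independent standard Gaussian vectors $\xi_i$, define

$$\delta=m^{-4T-20},\qquad z_i=A_ix_i,\qquad z_i'=\frac{z_i+\delta\xi_i}{\sqrt{1+\delta^2}}.$$

In the *smoothed run*, the method receives $\sum_i\theta_iG_iz_i'$ in place of (7). Its queries are still answered exactly.

**Lemma 7.** *Consider any $T$-round method.*

*(a) In the smoothed run, with probability at least $1-m^{-10}$, we have $d_{i,t}\ge d_{i,t-1}/(38\alpha)$ for all $i,t$.*

*(b) The exact and smoothed runs can be coupled so that $d_{n,T}^{\rm exact}\ge\frac12d_{n,T}^{\rm smoothed}$ with probability at least $1-m^{-9}$.*

*Proof.* **Step 1: a Markov description.** Condition on the seed and on all $G_i,z_i,\xi_i$. The data are now fixed, and the pairs $(A_i,x_i)$ are independent. Consider one pair and drop its index.

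Add $AP_{\mathcal W}$ and $P_{\mathcal W}x$ to the history, although the method does not use them. Put

$$\hat x=P_{\mathcal W}^\perp x/\|P_{\mathcal W}^\perp x\|,\qquad \eta=A\hat x.$$

The history determines $\eta$. Since $A^{\mathsf H}\mathcal U\subset\mathcal W$, the matrix $A$ maps $\mathcal W^\perp$ into $\mathcal U^\perp$.

We claim that, given the history, $\hat x$ is uniform on the unit sphere of $\mathcal W^\perp$, and this restriction of $A$ is standard Gaussian conditioned on $A\hat x=\eta$. This holds initially. We check the two kinds of query.

For a unit right query $v\in\mathcal W^\perp$, the number $\gamma=v^{\mathsf H}\hat x$ is a coordinate of a uniform unit vector. Given $\gamma$, the answer $\chi$ and the new state satisfy

$$\chi\sim\mathcal{CN}\big(\bar\gamma\eta,\,(1-|\gamma|^2)P_{\mathcal U}^\perp\big),\qquad 
\eta^+=\frac{\eta-\gamma\chi}{\sqrt{1-|\gamma|^2}},\qquad d^+=(1-|\gamma|^2)\,d. \tag{8}$$

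For a unit left query $u\in\mathcal U^\perp$, the new information is $\zeta=P_{\mathcal W}^\perp A^{\mathsf H}u$. It equals $\overline{u^{\mathsf H}\eta}\,\hat x$ plus a standard Gaussian vector in $\mathcal W^\perp$ orthogonal to $\hat x$. So $v=\zeta/\|\zeta\|$ is uniform and independent of $\|\zeta\|$, and

$$\|\zeta\|^2=|u^{\mathsf H}\eta|^2+\Gamma,\qquad \gamma=v^{\mathsf H}\hat x=\frac{u^{\mathsf H}\eta}{\|\zeta\|}, \tag{9}$$

where $\Gamma$ is a Gamma variable of shape $\dim\mathcal W^\perp-1$. Now add $u$ to $\mathcal U$, replace $\eta$ by $P_u^\perp\eta$, and record $\chi=P_{\mathcal U}^\perp Av$. Then (8) applies again.

In both cases, the law of the new observations is invariant under rotations of $\hat x$ within $\mathcal W^\perp$ that fix $v$. The new $\hat x$ is therefore uniform, and Gaussian conditioning gives the rest of the claim.

**Step 2: proof of (a).** Outside an event of probability $CnTe^{-cK}\le m^{-10}$, we have $\|A_i\|\le3\sqrt m$ for all $i$, $|\gamma|^2\le1/2$ at all right queries, and $\Gamma\ge K/2$ at all left queries. Then (9) shows that every step satisfies

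$$\|\eta\|,\ \|\chi\|\le3\sqrt m,\qquad 1-|\gamma|^2\ge\frac1{19\alpha}. \tag{10}$$

A round thus reduces $d$ by a factor of at most $2\cdot19\alpha$.

**Step 3: proof of (b).** The $z_i'$ are also independent standard Gaussian vectors. Starting the chain of Step 1 from $z_i'$ instead of $z_i$, with the same data, therefore produces the exact run. Step 2 applies to it too.

Couple the two chains one query at a time. Suppose that all answers and recorded products have agreed so far, that the bounds of Step 2 hold in both chains, and that $\|\eta-\eta'\|\le\Delta$.

At a right query, use the same $\gamma$. At a left query, use the same $v$. The two laws of $\|\zeta\|^2$ are translates, by at most $6\sqrt m\Delta$, of a unimodal density bounded by one. They can be made equal except with probability $6\sqrt m\Delta$, and then $|\gamma-\gamma'|\le\Delta$.

By (10), the two Gaussian laws in (8) have relative entropy at most $Cm\alpha^2\Delta^2$. By Pinsker's inequality, the whole step can be made to agree except with probability $m^2\Delta$. After it, (8) and (10) give $\|\eta^+-\eta'^+\|\le m^2\Delta$. The two factors multiplying $d$ have ratio at most $1+38\alpha\Delta$.

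Initially $\Delta\le m\delta$, except with probability $ne^{-cm}$. Thus $\Delta\le m^{4T+1}\delta=m^{-19}$ throughout. Summing over the $2nT$ queries proves (b). □

## D One Source Behind a Noise Floor

We next study an auxiliary problem. Let $w=GAx$ be one source from the hard distribution. Let $\beta$ be an independent Brownian motion in $\mathbb C^m$ with $\beta(s)\sim\mathcal{CN}(0,sI)$. Fix $N\le T$ and levels $s_0\ge\dots\ge s_N\ge\delta^2$, and put $\rho_t=1/(1+s_t)$.

An algorithm initially sees the path $w+\beta(s)$ for $s\ge s_0$. In round $t$ it chooses $v_t$, and receives $Av_t$ together with the path for $s\ge s_t$. It then chooses $u_t$ and receives $A^{\mathsf H}u_t$. Let $\mathcal W$ be the span of all the $v_t$ and $A^{\mathsf H}u_t$.

**Lemma 8.** *If $\prod_{t=1}^N\max\{1,\ell^9\alpha\rho_t\}^2\le K/\ell^8$, then every such algorithm satisfies*

$$\mathbb P\big(\operatorname{dist}(x,\mathcal W)^2<1/2\big)\le e^{-\ell^5}.$$

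*Proof.* We may assume that the algorithm is deterministic and that both $(v_t)$ and $(u_t)$ are orthonormal. Number the two halves of round $t$ as steps $2t-1$ and $2t$.

With $\mathcal U,\mathcal V$ the spans of the queries made so far, put $\chi_t=P_{\mathcal U}^\perp Av_t$ and $\zeta_t=P_{\mathcal V}^\perp A^{\mathsf H}u_t$. After any step,

$$A=\hat A+P_{\mathcal U}^\perp AP_{\mathcal V}^\perp,\qquad \hat A=\sum_q\chi_qv_q^{\mathsf H}+\sum_qu_q\zeta_q^{\mathsf H},$$

where the sums run over the answered queries. Let $\mathbb Q$ be the law under which $w$ is replaced by an independent standard Gaussian vector.

**Step 1: the likelihood ratio.** Fix a step $r$ in round $t$. Put $Y_t=w+\beta(s_t)$, $\hat w=G\hat Ax$ and $\pi_r=\|P_{\mathcal V}x\|^2$. Let $\varphi_\Sigma$ denote the density of $\mathcal{CN}(0,\Sigma)$.

Under both laws, the increments of $\beta$ after $s_t$ are independent of $(x,G,A,Y_t)$. So the density of $\mathbb P$ with respect to $\mathbb Q$, on $x,G,A$ and the visible path, is $\varphi_{s_tI}(Y_t-GAx)/\varphi_{I/\rho_t}(Y_t)$. Average this over the unexplored block of $A$ under $\mathbb Q$. The density on $x$, $G$ and the observations through step $r$ is then

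$$\mathcal L_r=\frac{\varphi_\Sigma(Y_t-\hat w)}{\varphi_{I/\rho_t}(Y_t)},\qquad \Sigma=s_tI+(1-\pi_r)GP_{\mathcal U}^\perp G^{\mathsf H}.$$

We have $\Sigma^{-1}\succeq\rho_tI$. At most $T$ eigenvalues of $\Sigma$ equal $s_t$, and the others equal $1+s_t-\pi_r$. Since $T\log(2/\delta^2)\le C\ell^3$, it follows for $\pi_r\le1/2$ that

$$\log\mathcal L_r\le2\rho_t|\hat w^{\mathsf H}Y_t|+2\rho_tm\pi_r+C\ell^3. \tag{11}$$

**Step 2: variables that are small under $\mathbb Q$.** The vector $\tilde Y_t=\sqrt{\rho_t}\,Y_t$ is standard Gaussian under both laws. Let $Y_t^\flat$ be its projection onto $\{\|\cdot\|_\infty\le\sqrt{\log m}\}$. For $1\le q\le t\le N$, the following variables are subgaussian under $\mathbb Q$:

$$\sqrt K\,v_q^{\mathsf H}x,\qquad \zeta_q^{\mathsf H}x,\qquad 
\frac{(G\chi_q)^{\mathsf H}\tilde Y_t}{\|\tilde Y_t\|},\qquad 
\frac{(Gu_q)^{\mathsf H}Y_t^\flat}{\sqrt\alpha\log^{5/2}m},\qquad \|\tilde Y_t-Y_t^\flat\|. \tag{12}$$

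For the first, $x$ is independent of the observations. For the second and third, condition on $x$, $G$ and the entire path. Given the earlier answers, $\zeta_q$ and $\chi_q$ are then centered Gaussian vectors with covariance at most $I$. For the fourth, $G$ is independent of $(u_q,Y_t^\flat)$, so Lemma 6 applies. The fifth is a 1-Lipschitz function of $\tilde Y_t$ with second moment at most $m\,\mathbb E(|\tilde Y_{t,1}|^2-\log m)_+=1$.

Let $Z_r$ be the largest modulus among the variables in (12) that are determined after step $r$. This includes those that involve the next query but not its answer. In $Z_{2N}$, also include $\sqrt K f^{\mathsf H}x$ for $f$ in an orthonormal basis of $\mathcal W$ computed from the observations. There are at most $7\ell^2$ variables, so for a numerical $c_1>0$,

$$\mathbb E_{\mathbb Q}\,e^{2c_1Z_r^2}\le m. \tag{13}$$

**Step 3: the recursion.** Expand

$$\hat w^{\mathsf H}\tilde Y_t=\sum_q\overline{v_q^{\mathsf H}x}\,(G\chi_q)^{\mathsf H}\tilde Y_t+\sum_q\overline{\zeta_q^{\mathsf H}x}\,(Gu_q)^{\mathsf H}\tilde Y_t.$$

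In every product, one factor is already determined after step $r-1$. If $r$ is odd, the first factor is. If $r$ is even, the second factor is. On the event $\|\tilde Y_t\|^2\le2m$, therefore,

$$2\rho_t|\hat w^{\mathsf H}Y_t|\le C\ell^{7/2}\sqrt{\alpha\rho_t}\,Z_{r-1}Z_r.$$

Also $\pi_r\le\ell Z_{r-1}^2/K$. Put $b_t=\ell^8\alpha\rho_t$. If in addition $Z_{r-1}^2\le K/(4\ell)$, then (11) and Young's inequality give

$$\log\mathcal L_r\le c_1Z_r^2+c_1b_tZ_{r-1}^2+C\ell^3. \tag{14}$$

Define $D_0=\ell^6$ and $D_r=(1+b_t)D_{r-1}$. Since $1+b\le(1+1/\ell)\max\{1,\ell b\}$, the hypothesis gives $D_{2N}\le e^2K/\ell^2\le K/(4\ell)$. By (13) and (14),

$$\begin{aligned}
&\mathbb P\big(Z_r^2>D_r,\ Z_{r-1}^2\le D_{r-1},\ \|\tilde Y_t\|^2\le2m\big)\\
&\qquad\le e^{c_1b_tD_{r-1}+C\ell^3}\,\mathbb E_{\mathbb Q}\big[e^{c_1Z_r^2}\mathbf 1_{Z_r^2>D_r}\big]
\le m\,e^{C\ell^3-c_1D_{r-1}}.
\end{aligned}$$

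The initial path is independent of $x$, so $\mathbb P(Z_0^2>D_0)\le e^{-c\ell^6}$. Each norm condition fails with probability at most $e^{-cm}$. Summing over the steps gives $Z_{2N}^2\le D_{2N}$, except with probability $e^{-\ell^5}$. On that event, $\|P_{\mathcal W}x\|^2\le2\ell D_{2N}/K\le1/2$. □

## E Simulating the Other Sources

We now reduce the smoothed demixing problem to Lemma 8. The other sources can be simulated from the noise path and a short list of numbers, and we take a union bound over all such lists.

Let $\mathcal G_k$ be the event that

$$d_{k,t}\ge\tfrac12a^{-(t-T_k)_+}\quad\text{for all }t\le T,$$

and put $N_k=\min\{T,\lceil T_k\rceil\}$.

**Lemma 9.** *In the smoothed run, for every $k$,*

$$\mathbb P\big(\mathcal G_1\cap\dots\cap\mathcal G_{k-1}\cap\{d_{k,N_k}<1/2\}\big)\le m^{-10}.$$

*Proof.* Condition on $(G_i,x_i)_{i\ne k}$. Up to a known factor, the data equal $w+\mathsf A\mathsf x$, where $w=G_kA_kx_k$ and

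$$\mathsf A=\big[(G_iA_i)_{i\ne k},\ \xi\big],\qquad \mathsf x=\big((\theta_ix_i/\theta_k)_{i\ne k},\ \delta'\big).$$

The last column $\xi$ is the normalized sum of the smoothing noises, and $\delta'=\delta(\sum_i\theta_i^2)^{1/2}/\theta_k\ge\delta$. The matrix $\mathsf A$ is standard Gaussian and independent of $(A_k,G_k,x_k)$.

A right query to another source is a right query to $\mathsf A$ with last coordinate zero. A left query $u$ to source $i$ can be answered from $\mathsf A^{\mathsf H}G_iu$ with its last coordinate deleted. Let $\mathcal V,\mathcal U$ be the spans of the queries to $\mathsf A$ so far, and put $s=\|P_{\mathcal V}^\perp\mathsf x\|^2\ge\delta'^2$.

**Step 1: an exact construction.** Generate the data as $w+\beta(s_0)$, with $s_0=\|\mathsf x\|^2$.

For a unit right query $v\perp\mathcal V$, put $b=v^{\mathsf H}\mathsf x$ and set

$$P_{\mathcal U}^\perp\mathsf Av:=P_{\mathcal U}^\perp\,\frac{\beta(s)-\beta(s-|b|^2)}{b}. \tag{15}$$

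If $b=0$, use a fresh standard Gaussian vector in place of the fraction.

For a unit left query $u\perp\mathcal U$, set

$$P_{\mathcal V}^\perp\mathsf A^{\mathsf H}u:=\frac{\overline{u^{\mathsf H}\beta(s)}}{s}\,P_{\mathcal V}^\perp\mathsf x+\nu, \tag{16}$$

where $\nu$ is a fresh standard Gaussian vector on $(\mathcal V+\mathbb C\mathsf x)^\perp$. The remaining components of both answers are known from earlier answers.

To check the law, condition also on $(A_k,G_k,x_k)$. In the true model, the unexplored block is standard Gaussian conditioned on the value of $R=P_{\mathcal U}^\perp\mathsf AP_{\mathcal V}^\perp\mathsf x$. A right query returns

$$\chi\sim\mathcal{CN}\big(\bar bR/s,\,(1-|b|^2/s)P_{\mathcal U}^\perp\big)$$

and changes $R$ to $R-b\chi$. A left query returns (16) with $R$ in place of $\beta(s)$, and changes $R$ to $P_u^\perp R$.

The construction preserves the identity $R=P_{\mathcal U}^\perp\beta(s)$ under these updates. Given the past, $\beta$ on $[0,s]$ is a Brownian bridge ending at $\beta(s)$, so (15) has the law displayed above. The two processes therefore have the same law.

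**Step 2: rounding.** Formula (15) uses only increments of the path $w+\beta$. Formula (16) uses that path and the single number $u^{\mathsf H}w$. Round this number to the grid $\delta m^{-20}(\mathbb Z+\mathrm i\mathbb Z)$.

Let $\mathsf x^\circ$ be $P_{\mathcal V}^\perp\mathsf x$ with its last coordinate deleted. Rounding shifts the visible part of (16) along $\mathsf x^\circ$ by at most $\delta m^{-20}/\sqrt s$. If $\mathsf x^\circ\neq0$, it is an eigenvector of the covariance of the visible part of $\nu$, with eigenvalue

$$1-\|\mathsf x^\circ\|^2/s=\delta'^2/s.$$

So, given $(\beta,A_k,G_k,x_k)$ and the visible past, rounding changes the law of the answer by at most $m^{-20}$ in total variation. The total change is at most $nTm^{-20}$.

On the event $\|w\|\le m$, the list of rounded numbers takes at most $(Cm^{21}/\delta)^{2nT}\le e^{\ell^4}$ values.

**Step 3: the union bound.** For $1\le t\le N_k$, set

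$$s_t=\begin{cases}\tfrac12a^{\lambda_k-\lambda(t)},&\lambda(t)<\lambda_k,\\ \delta^2,&\text{otherwise.}\end{cases}$$

These levels are nonincreasing and at most $s_0$.

If $\lambda(t)<\lambda_k$, the minimum in (4) is attained at some $j<k$. On $\mathcal G_j$, throughout round $t$,

$$s\ge\theta_j^2d_{j,t}/\theta_k^2\ge\tfrac12a^{\lambda_k-\lambda_j-(t-T_j)_+}=s_t.$$

In the other case, $s\ge\delta^2=s_t$ holds always. So on the event of the lemma, round $t$ never needs the path below $s_t$.

Now fix a list, and run the construction with its entries in place of the rounded numbers. If round $t$ needs the path below $s_t$, make arbitrary queries from then on. This is an algorithm of the type in Lemma 8.

Since $\rho_t\le2a^{-(\lambda_k-\lambda(t))_+}$, we have $\max\{1,\ell^9\alpha\rho_t\}\le a^{\phi_k(t)}$. By (6), the product in Lemma 8 is at most $a^{L+5}=K/a\le K/\ell^8$. Each fixed list therefore gives $d_{k,N_k}<1/2$ with probability at most $e^{-\ell^5}$.

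On the event of the lemma, the first $N_k$ rounds of the rounded run coincide with the run for its own list. The probability in question is thus at most

$$e^{\ell^4-\ell^5}+nTm^{-20}+\mathbb P(\|w\|>m)\le m^{-10}.\qquad\square$$

**Proof of Theorem 1.** The method uses at most $T-1$ rounds. Pad it to $T$ rounds, and let it submit its output $\hat x_n$ as a right query in the last one. Then

$$\|\hat h_n\hat x_n^{\mathsf H}-X_n^\star\|_F^2\ge\|X_n^\star P_{\mathcal W_{n,T}}^\perp\|_F^2=\theta_n^2d_{n,T}.$$

Success therefore requires $d_{n,T}^{\rm exact}\le\epsilon^2$.

Consider the smoothed run, and discard the exceptional events of Lemma 7(a) and of Lemma 9 for all $k$. Suppose $\mathcal G_1,\dots,\mathcal G_{k-1}$ hold. Then $d_{k,t}\ge1/2$ for $t\le N_k$. Afterwards, $d_{k,t}$ loses at most a factor $38\alpha\le a$ per round, so $\mathcal G_k$ holds. By induction, $\mathcal G_n$ holds.

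By Lemma 7(b), with probability at least $1-m^{-8}$,

$$d_{n,T}^{\rm exact}\ge\tfrac14a^{-(T-T_n)_+}.$$

Finally, $\Psi\ge1$ gives

$$T<\mathcal T(a,-5)+1\le T_n+\frac{\log(\epsilon^{-2})}{\log a}-1.$$

Hence $d_{n,T}^{\rm exact}\ge\frac14\min\{1,a\epsilon^2\}>\epsilon^2$, and the method fails. □

## F Analysis of Algorithm 1

Here $a,L,T,J$ are as in Algorithm 1. We have $J\le C\ell$, so $J$ divides $m$ and $m/J\ge K$. Each batch is therefore a tight frame: $J\sum_{j\in\Omega_r}b_jb_j^{\mathsf H}=I$.

For a matrix or vector $Z$, put $\|Z\|_B=\sqrt m\max_j\|Z^{\mathsf H}b_j\|$. Then $\|Z\|_F\le\|Z\|_B$ and $\|X_i^\star\|_B\le\mu\theta_i$. The next lemma bounds the sampling error of one step.

**Lemma 10.** *Fix a batch $\Omega$, an index $k$, vectors $f,v$, and matrices $E_i$ with $\sum_i\|E_i\|_B\le E$. Put $e_j=\sum_ib_j^{\mathsf H}E_ia_{ij}$. With probability at least $1-m^{-10}$,*

$$\Big|J\sum_{j\in\Omega}e_j(f^{\mathsf H}b_j)(a_{kj}^{\mathsf H}v)-f^{\mathsf H}E_kv\Big|\le\frac{\ell^2E}{\sqrt m}\|f\|\|v\|.$$

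*Proof.* By the frame identity, the sum has mean $f^{\mathsf H}E_kv$. Its terms are independent products of two Gaussian variables, with subexponential norms at most $CJE|f^{\mathsf H}b_j|\|v\|/\sqrt m$. The squares of these norms sum to at most $CJE^2\|f\|^2\|v\|^2/m$. Bernstein's inequality bounds the deviation by $C\log m$ times the square root of this sum. Finally, $C\sqrt J\log m\le\ell^2$. □

**Proof of Theorem 2.** Write $X_i^\star=\theta_ip_iq_i^{\mathsf H}$ with unit vectors $p_i,q_i$. Put $E_i=X_i^\star-h_ix_i^{\mathsf H}$ and $\varepsilon_t=a^{-\lambda(t)/2}$. By Lemma 5, $\theta_i\le\varepsilon_t$ when $t\le T_i$, and $\theta_i\ge\varepsilon_t$ when $t\ge T_i$.

We prove by induction that after round $t$,

$$\|E_i\|_B\le\varepsilon_t/2\qquad\text{whenever }T_i<t. \tag{17}$$

At $t=0$ there is nothing to prove.

**Step 1: the noise in round $t$.** With $x_i$ the unit vector from line 1, the two updates have the form

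$$h_i^+=X_i^\star x_i+\xi_i,\qquad x_i^+=\frac{X_i^{\star\mathsf H}h_i^+}{\|h_i^+\|^2}+\frac{\xi_i'}{\|h_i^+\|}, \tag{18}$$

where $\xi_i,\xi_i'$ are centered sampling errors. Each batch is independent of the iterates entering its step.

Suppose $\sum_i\|E_i\|_B\le2n\mu\varepsilon_{t-1}$ before an update. For the first update, apply Lemma 10 with $v=x_i$ and $f\in\{p_i,b_1,\dots,b_m\}$. For the second, apply it with $f=h_i^+$ and $v$ equal to $q_i$ or a coordinate vector. Using $2n\le\ell$ and $\alpha=\mu^4\ell^{10}a$, we obtain

$$\|\xi_i\|_B,\ \|\xi_i'\|\le\Delta_t,\qquad |p_i^{\mathsf H}\xi_i|,\ |q_i^{\mathsf H}\xi_i'|\le\frac{\Delta_t}{\sqrt K},\qquad 
\Delta_t:=\frac{\varepsilon_{t-1}}{\mu\ell^2\sqrt a}\le\frac{\varepsilon_t}{\mu\ell^2}. \tag{19}$$

We verify the supposition. Before the first update, the resets and (17) give $\|E_i\|_B\le\mu\varepsilon_{t-1}$ for all $i$. That update replaces $E_i$ by $E_i(I-x_ix_i^{\mathsf H})-\xi_ix_i^{\mathsf H}$, whose $B$-norm is at most $2\mu\varepsilon_{t-1}$. Sources that are idle or reset in line 3 satisfy the same bound. So the supposition holds before both updates.

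The applications of Lemma 10 over the whole run fail with total probability at most $m^{-7}$.

**Step 2: the search.** The random start of source $i$ has overlap $|q_i^{\mathsf H}x_i|\ge1/(\ell\sqrt K)$, except with probability $\ell^{-2}$. In a non-idle round $t\le T_i$,

$$\nu:=\Delta_t/\theta_i\le\ell^{-2}a^{-\phi_i(t-1)/2}.$$

Suppose the normalized vector entering an update has overlap $o\ge1/(\ell\sqrt K)$ with its true direction. By (18) and (19), the normalized output has overlap at least

$$\frac{o-\nu/\sqrt K}{o+\nu}\ge\frac14\min\{1,\ \ell^2a^{\phi_i(t-1)/2}\,o\}.$$

There are two updates per round, and $\phi_i(t-1)=0$ in idle rounds. By (6), the search starts by round $\lfloor T_i\rfloor$, and after that round the overlap is at least

$$\min\{1/4,\ K^{-1/2}a^{L/2-2}\}=1/4.$$

**Step 3: contraction.** Let $T_i<t$. By Step 2 or by (17), $\gamma=q_i^{\mathsf H}x_i$ satisfies $|\gamma|\ge1/4$. Since $\Delta_t\le\theta_i/\ell^2$, we have $\|h_i^+\|\ge\theta_i/5$ and $\|h_i^+\|_B\le10\mu\|h_i^+\|$.

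Let $P$ be the projector onto $h_i^+$. Using $\theta_ip_i=(h_i^+-\xi_i)/\gamma$ in (18) gives

$$X_i^\star-h_i^+x_i^{+\mathsf H}=-\gamma^{-1}(I-P)\xi_iq_i^{\mathsf H}-\frac{h_i^+}{\|h_i^+\|}\,\xi_i'^{\mathsf H}.$$

The $B$-norm of the right side is at most $4(1+10\mu)\Delta_t+10\mu\Delta_t\le\varepsilon_t/2$. This proves (17).

At the end, $T>T_n$ and $\varepsilon_T\le\epsilon\theta_n$, so the algorithm succeeds. The failure probability is at most $n/\ell^2+m^{-7}\le1/\ell$. The number of rounds is at most $\mathcal T(a,2)+1\le\mathcal T(a,3)$. □

**Proof of Corollary 3.** Theorems 1 and 2, with $\mu=2$, give

$$\mathcal T(\alpha_+,-5)\le T^\star\le\mathcal T(\alpha_-,3).$$

In the first regime, $\alpha^{1/2}\le\alpha_-\le\alpha_+\le\alpha^{4/3}$ and $\log K/(2\log\alpha_+)\ge10$. By Lemma 4(b), both sides are within numerical factors of $\mathcal T(\alpha,0)$.

In the second regime, $\log\alpha_\pm/\log\alpha\to1$ and $\log K/\log\alpha\to\infty$. Lemma 4(b) gives $\Psi(\alpha_\pm)/\Psi(\alpha)\to1$, uniformly over the profile. This proves (5). □
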